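# Gaussian Kernel Matrices Are Nearly Low-Rank Plus Sparse at Most Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

Si, Hsieh, and Dhillon (2017) observed that a kernel matrix passes from low-rank to block-diagonal as its scale parameter grows, and designed a memory efficient approximation around this observation. Worst-case analyses of such schemes are exponential in the dimension. We prove a form of the observation that is polynomial in the dimension. Take any $n$ points in $\mathbb R^d$, fix $\varepsilon>0$, and allow trace-norm error $\varepsilon n$. Outside a set of scales of logarithmic measure $\varepsilon$, the Gaussian kernel matrix is the sum of two positive semidefinite matrices, one of rank at most $\varepsilon n$ and one with at most $(2d)^{C(\varepsilon)}$ nonzeros per row. If $n$ is large and $d\le n^{c(\varepsilon)}$, a sum of this type needs only $O(n^{2-c(\varepsilon)})$ memory, again outside such a set. For Matérn and rational quadratic kernels both statements hold at every scale. Sparse cannot be replaced by block-diagonal: for small $\varepsilon$, disjoint blocks may need exponentially many points in $d$ throughout a fixed interval of scales. The results concern memory at fixed accuracy, and our constructions use full eigendecompositions.

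**Keywords:** kernel approximation, low-rank plus sparse matrices, effective rank, curse of dimensionality

## 1. Introduction

A kernel matrix on $n$ points has $n^2$ entries, and large kernel machines depend on replacing it by something smaller. For the Gaussian kernel $e^{-\gamma\|x-y\|^2}$ the two extremes are easy. The matrix is nearly of rank one for small $\gamma$, and nearly the identity for large $\gamma$ when the points are distinct. Si, Hsieh, and Dhillon (2017) proposed to handle intermediate scales by combining low-rank and cluster structure. Their method, MEKA, performs well across scales in experiments.

However, the two extremes do not show that these structures suffice in between. The bound of Si et al. for a block of rank $k$ decays like $k^{-1/d}$, so it asks for a rank exponential in $d$. It leaves open whether high-dimensional data can have a long range of scales in which much of the matrix is neither low-rank nor local.

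In this paper we show that the range is always short. We measure error in the trace norm, which controls the excess risk of Gaussian process regression, and we allow error $\varepsilon n$ for a fixed $\varepsilon$. Table 1 lists the main bounds. They make no assumption on the distribution, diameter or separation of the points.

| Kernel | Scales | Rank | Nonzeros per row | Theorem |
|---|---|---|---|---|
| Gaussian, Laplacian | most | $\varepsilon n$ | $(2d)^{C}$ | 6, 9 |
| Gaussian | all | $\varepsilon n$ | $(2d)^{C\sqrt d}$ | 6 |
| Matérn, rational quadratic | all | $\varepsilon n$ | $(2d)^{C}$ | 9 |
| Gaussian, $d\le n^c$, $n$ large | most | $n^{1-c}$ | $n^{1-c}$ | 8 |
| Matérn, rational quadratic, $d\le n^c$, $n$ large | all | $n^{1-c}$ | $n^{1-c}$ | 9 |

Table 1: Low-rank plus sparse approximation with trace-norm error $\varepsilon n$. "Most" means outside a data-dependent set $E$ with $\int_E d\gamma/\gamma\le\varepsilon$. The constants $C,c>0$ depend only on $\varepsilon$ and the kernel.

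The proofs follow the spectrum as $\gamma$ increases. The spectrum becomes flatter, and the rate of flattening bounds the distance over which the square root of the matrix connects points. Once the largest eigenvalues are set aside, the total flattening is bounded independently of $n$ and $d$. The rate is therefore small at most scales, and at those scales the rest of the matrix is local.

The same argument gives a test for when clustering alone saves memory. If the effective rank has logarithmic derivative $\kappa$ at the scale in use, then $n(2d)^{O_\varepsilon(1+\kappa)}$ numbers suffice, however large the rank is (Theorem 5).

We also prove two lower bounds for the Gaussian kernel. For small $\varepsilon$, low-rank plus block-diagonal approximation can need blocks of size $e^{\Omega(d)}$ (Theorem 10). The exponent in $(2d)^C$ must also grow as $\varepsilon\to0$ (Theorem 11).

Section 2 reviews related work and Section 3 sets up the problem. Section 4 establishes the local structure, Section 5 derives the approximations, and Section 6 proves the lower bounds. Section 7 discusses what remains open.

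## 2. Related Research

**Combining global and local structure.** Besides MEKA, such combinations are used for Gaussian processes (Snelson and Ghahramani, 2007; Sang and Huang, 2012) and for attention matrices (Chen et al., 2021). Our format, a positive semidefinite low-rank term plus a positive semidefinite sparse term, is that of Sang and Huang. To our knowledge, it had no guarantee for arbitrary data of unbounded diameter with polynomial dependence on $d$.

**Guarantees for arbitrary data.** The fast Gauss transform (Greengard and Strain, 1991) has constants exponential in $d$. Low-rank bounds in the trace norm (Burt, Rasmussen, and van der Wilk, 2020) depend on eigenvalue decay and deteriorate as $\gamma$ grows. Algorithms based on density estimation are polynomial in $d$. Their matrix-vector products require nonnegative vectors (Backurs et al., 2021; Shah, Silwal, and Xu, 2025) or assume that the matrix is nearly sparse (Indyk et al., 2025).

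**Random data.** For random points in high dimension, inner-product kernel matrices are close to a low-degree term plus a multiple of the identity (El Karoui, 2010; Ghorbani et al., 2021). A dense term of rank proportional to $n$ appears when $n\asymp d^\ell$ (Lu and Yau, 2022). Theorems 6 and 11 are worst-case counterparts of these two phenomena.

**Techniques.** The identity behind Theorem 2 is a form of the quantum de Bruijn identity (König and Smith, 2014). The quantity it bounds is the skew information of Wigner and Yanase (1963), and the comparison is the standard one for reversible Markov chains (Diaconis and Saloff-Coste, 1996). Lemma 7 uses the successive truncation of tensor-train approximation (Oseledets, 2011), and Theorem 8 uses entry sampling (Arora, Hazan, and Kale, 2006). The point set in Theorem 10 is the homology cover used by Arzhantseva, Guentner, and Špakula (2012). Its analysis is related to work on abelian lifts of expanders (Agarwal et al., 2019).

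## 3. Preliminaries and Motivation

Let $x_1,\dots,x_n\in\mathbb R^d$, let $\Delta_{ij}=\|x_i-x_j\|_2^2$, and let $(G_\gamma)_{ij}=e^{-\gamma\Delta_{ij}}$. We write $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the trace, Frobenius and spectral norms. The entrywise product is $\circ$, and $A_{\mathcal V}$ is the principal submatrix on $\mathcal V$. Expressions such as $\min(A,M)$ and $(A-M)_+$ act on eigenvalues. The logarithmic measure of $E\subset(0,\infty)$ is $\int_E d\gamma/\gamma$. Throughout, $0<\varepsilon\le1/2$.

A positive semidefinite (PSD) matrix $G$ with unit diagonal is **$(r,s,\varepsilon)$-decomposable** if there are PSD matrices $L$ and $S$ such that
$$\operatorname{rank}L\le r,\qquad S\text{ has at most }s\text{ nonzeros per row},\qquad \|G-L-S\|_*\le\varepsilon n .$$
Storing $L+S$, or multiplying it by a vector, costs $O(n(r+s))$. Since $\|G\|_*=n$, the error is relative.

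Si et al. report relative Frobenius error, which a single large eigenvalue can dominate. We use the trace norm because of the following elementary fact.

**Proposition 1** *Let $f\sim N(0,G)$ and $y=f+\xi$, with independent noise $\xi\sim N(0,\lambda I)$. For a PSD matrix $\tilde G$, put $\hat f=G(G+\lambda I)^{-1}y$ and $\tilde f=\tilde G(\tilde G+\lambda I)^{-1}y$. For every $\lambda>0$,*
$$\mathbb E\|\tilde f-f\|^2-\mathbb E\|\hat f-f\|^2\le\|G-\tilde G\|_* .$$

**Proof** Let $A=G+\lambda I$ and $B=\tilde G+\lambda I$. Since $\hat f=\mathbb E[f\mid y]$, the left side equals
$$\mathbb E\|\tilde f-\hat f\|^2=\lambda^2\operatorname{tr}\big[B^{-1}(B-A)(A^{-1}-B^{-1})\big].$$
Both $B^{-1}$ and $A^{-1}-B^{-1}$ have spectral norm at most $1/\lambda$. ■

We use three standard facts. First, if $B$ is PSD with diagonal at most 1, then $A\mapsto A\circ B$ preserves positive semidefiniteness, and
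$$\|A\circ B\|_2\le\|A\|_2,\qquad \|A\circ B\|_*\le\|A\|_*. \tag{1}$$
Second,
$$\|XX^T-YY^T\|_*\le\|X-Y\|_F\,(\|X\|_F+\|Y\|_F). \tag{2}$$
Third, $G_\gamma=\mathbb E[zz^*]$, where $z_j=e^{\mathrm i\omega^Tx_j}$ and $\omega\sim N(0,2\gamma I)$. For $\gamma\le\gamma'\le e^u\gamma$, the Kullback–Leibler divergence of $N(0,2\gamma I)$ from $N(0,2\gamma' I)$ is at most $du^2/4$. Since $\|zz^*\|_*=n$, Pinsker's inequality gives
$$\|G_\gamma-G_{\gamma'}\|_*\le nu\sqrt d. \tag{3}$$

## 4. Local Structure of Kernel Matrices

### 4.1 A Slowly Changing Spectrum Forces Locality

To cover other radial kernels, fix a probability measure $\nu$ on $[0,\infty)$ and let $K_t=\int G_{t+u}\,d\nu(u)$ for $t>0$. In the Gaussian case $\nu=\delta_0$ and $K_t=G_t$. For $M\ge1$ define
$$\phi_M(x)=-\int_0^x\log\min(y,M)\,dy,\qquad \Phi_M(t)=\frac1n\operatorname{tr}\phi_M(K_t).$$
The effective rank of a matrix with trace $n$ and eigenvalues $\lambda_j\ge0$ is $\operatorname{erank}=\exp(-\sum_j\frac{\lambda_j}{n}\log\frac{\lambda_j}{n})$ (Roy and Vetterli, 2007). Thus $\Phi_n(t)=1+\log(\operatorname{erank}(K_t)/n)$.

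**Theorem 2** *Let $R=\min(K_t,M)^{1/2}$. Then*
$$\sum_{i,j}\Delta_{ij}R_{ij}^2\le\frac n4\,\Phi_M'(t),\qquad \int_0^\infty\Phi_M'(t)\,dt\le1+\log M. \tag{4}$$

**Proof** Let $X_a$ be the diagonal matrix of the $a$-th coordinates of the points. With $[X,Y]=XY-YX$,
$$\frac{d}{dt}K_t=-\Delta\circ K_t=-\sum_a[X_a,[X_a,K_t]].$$
The range of $K_t$ consists of the vectors that agree on repeated points. It is independent of $t$ and invariant under each $X_a$. We may therefore work on this range, where $K_t$ is positive definite.

Let $(\lambda_j,v_j)$ be its eigenpairs there, and let $\mu_j=\min(\lambda_j,M)$. Differentiating the trace gives
$$n\Phi_M'(t)=\sum_a\sum_{j,l}(v_j^TX_av_l)^2(\lambda_j-\lambda_l)(\log\mu_j-\log\mu_l).$$
For $\lambda_j\ge\lambda_l$ we have $\lambda_j-\lambda_l\ge\mu_j-\mu_l\ge0$. By Cauchy–Schwarz,
$$(\mu_j-\mu_l)(\log\mu_j-\log\mu_l)\ge\Big(\int_{\mu_l}^{\mu_j}y^{-1/2}dy\Big)^2=4(\sqrt{\mu_j}-\sqrt{\mu_l})^2 .$$
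Hence $n\Phi_M'(t)\ge4\sum_a\|[X_a,R]\|_F^2=4\sum_{i,j}\Delta_{ij}R_{ij}^2$.

In particular $\Phi_M$ is nondecreasing. The eigenvalues of $K_t$ have mean 1 and $\phi_M$ is concave, so $\Phi_M\le\phi_M(1)=1$. Since $\phi_M(x)\ge-x\log M$, also $\Phi_M\ge-\log M$. ■

The second bound in (4) involves neither $n$ nor $d$.

### 4.2 Low Rank Structure of Each Neighborhood

**Lemma 3** *Let $K$ be a probability mixture of the matrices $G_t$ with $0\le t\le T$. Suppose the points of $\mathcal V$ lie in a ball of radius $\rho$. Let $p\ge30T\rho^2$ be a positive integer and let $k=\binom{d+p}{p}$. Then the eigenvalues of $K_{\mathcal V}$ after the largest $k$ sum to at most $e^{-p}|\mathcal V|$.*

**Proof** Center the ball at the origin and write $K_{\mathcal V}=\mathbb E[zz^*]$ as in Section 3. Given $t$, each $\omega^Tx_j$ is a centered Gaussian with variance at most $2T\rho^2$. Let $P$ project onto the evaluations on $\mathcal V$ of polynomials of degree less than $p$, so $\operatorname{rank}P\le k$. Taylor's theorem gives
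$$\operatorname{tr}(I-P)K_{\mathcal V}\le\sum_{j\in\mathcal V}\frac{\mathbb E(\omega^Tx_j)^{2p}}{p!^2}\le|\mathcal V|\frac{(4T\rho^2)^p}{p!}\le|\mathcal V|\Big(\frac{4eT\rho^2}{p}\Big)^p\le e^{-p}|\mathcal V|. \qquad■$$

## 5. Low-Rank Plus Sparse Approximation

### 5.1 The Algorithm

Locality does not yet imply sparsity, because a neighborhood may contain many points. A crowded neighborhood has low rank, however, so a few sampled columns can represent it. Algorithm 1 sets the sampling rates by greedy clustering. It takes symmetric neighborhoods $B_i\subset\{1,\dots,n\}$, meaning that $i\in B_i$ and that $j\in B_i$ exactly when $i\in B_j$.

**Algorithm 1** Low-rank plus local approximation

*Input:* a PSD matrix $G$ with unit diagonal, neighborhoods $B_i$, and parameters $M,k,\varepsilon$.

1. Set $L=(G-M)_+$ and $R=\min(G,M)^{1/2}$, so that $G=L+R^2$.
2. Repeatedly choose the neighborhood containing the most unassigned points, and make those points a cluster. Let $m_i$ be the size of the cluster of $i$.
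3. Put $\theta=\varepsilon^4/k$. Form $R_0$ from $R$ by keeping only the entries with $j\in B_i$ and $\theta<m_i/m_j<1/\theta$.
4. Put $p_j=\min\{1,k/(\varepsilon^2m_j)\}$. Let $\Xi$ be diagonal with independent entries, equal to $p_j^{-1/2}$ with probability $p_j$ and 0 otherwise.

*Output:* $L$ and $Z=R_0\Xi$.

**Theorem 4** *Suppose that*

*(i) $\sum_i\sum_{j\notin B_i}R_{ij}^2\le\varepsilon^2n$, and*

*(ii) for every subset $\mathcal V$ of a neighborhood, the eigenvalues of $G_{\mathcal V}$ after the largest $k$ sum to at most $\varepsilon^2|\mathcal V|$.*

*Then $\operatorname{rank}L<n/M$, and with probability at least $1/3$,*
$$\|G-L-ZZ^T\|_*\le39\varepsilon n,\qquad \operatorname{nnz}(Z)=O\big(nk\varepsilon^{-2}\log(k/\varepsilon)\big).$$

**Proof** The rank bound follows from $\operatorname{tr}G=n$. The clustering satisfies
$$|\{j\in B_i:m_j\le m\}|\le m\qquad\text{for all }i\text{ and }m>0. \tag{5}$$
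Indeed, just before the first member of this set is assigned, all its members are unassigned. The cluster formed at that step is at least as large as the set, and its size is at most $m$.

*Truncation.* Fix a cluster $\mathcal V$ of size $m$ and put $\mu=\varepsilon^2m/k$. Split $R=R_-+R_+$ according to whether the eigenvalue of $G$ is at most $\mu$ or larger.

Since $0\preceq R_+\preceq G/\sqrt\mu$, every entry of $R_+$ has square at most $1/\mu$. Since $R_-^2\preceq G$ and $R_-^2\preceq\mu I$, hypothesis (ii) gives
$$\operatorname{tr}(R_-^2)_{\mathcal V}\le k\mu+\varepsilon^2m=2\varepsilon^2m.$$
Together with (5), these imply
$$\sum_{i\in\mathcal V}\ \sum_{j\in B_i:\,m_j\le\theta m}R_{ij}^2\le 2m\frac{\theta m}{\mu}+4\varepsilon^2m=6\varepsilon^2m.$$
The entries with $m_i\le\theta m_j$ are the transposes of those just counted. Summing over clusters and adding (i), we obtain $\|R-R_0\|_F^2\le13\varepsilon^2n$. Now $\mathbb E\,\Xi^2=I$ and $\|R_0\|_F^2\le\|R\|_F^2\le n$, so (2) and Cauchy–Schwarz give
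$$\mathbb E\|R\Xi^2R-ZZ^T\|_*\le8\varepsilon n.$$

*Sampling.* Let $X$ agree with $R$ on the columns in $\mathcal V$ and vanish elsewhere. Since $(R^2)_{\mathcal V}\preceq G_{\mathcal V}$, the best rank-$k$ approximation $Y$ of $X$ satisfies $\|X-Y\|_F^2\le\varepsilon^2m$. Its columns $y_j$ have norm at most 1.

By (2), replacing $X$ by $Y$ changes $X(\Xi^2-I)X^T$ by at most $4\varepsilon m$ in expected trace norm. Also,
$$\mathbb E\|Y(\Xi^2-I)Y^T\|_F^2=\sum_{j\in\mathcal V}(p_j^{-1}-1)\|y_j\|^4\le\varepsilon^2m^2/k.$$
This matrix has rank at most $k$, so its expected trace norm is at most $\varepsilon m$. Summing over clusters gives $\mathbb E\|R\Xi^2R-R^2\|_*\le5\varepsilon n$. The total expected error is thus at most $13\varepsilon n$.

*Sparsity.* By (5), the indices $j\in B_i$ with $b<m_j\le2b$ contribute at most $2k/\varepsilon^2$ to $\sum_jp_j$. Step 3 leaves at most $\lceil2\log_2(1/\theta)\rceil$ such ranges in each row. This bounds the expected number of nonzeros. Markov's inequality, applied to the error and to the number of nonzeros, finishes the proof. ■

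### 5.2 Analysis for the Gaussian Kernel

Put $\kappa_M(\gamma)=\gamma\Phi_M'(\gamma)$, with $\nu=\delta_0$. In particular,
$$\kappa_n(\gamma)=\frac{d\log\operatorname{erank}(G_\gamma)}{d\log\gamma}.$$

**Theorem 5** *For any points, any $\gamma>0$ and any $M\ge1$, let*
$$p=\lceil8\kappa_M(\gamma)/\varepsilon^2+2\log(1/\varepsilon)\rceil,\qquad k=\tbinom{d+p}{p}\le(2d)^p .$$
*Then Algorithm 1 on $G_\gamma$, with balls of a suitable radius as neighborhoods, satisfies the conclusions of Theorem 4. For $M=n$ it returns $L=0$.*

**Proof** Use balls of squared radius $\rho^2=\kappa_M(\gamma)/(4\gamma\varepsilon^2)$. Theorem 2 gives (i), and Lemma 3 with $T=\gamma$ gives (ii). ■

Taking $M=n$ bounds the memory per point in terms of the growth exponent of the effective rank. Taking $M$ constant gives our first main result.

**Theorem 6** *There is a constant $C$, bounded by a polynomial in $1/\varepsilon$, such that for any $n$ points in $\mathbb R^d$:*

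*(a) $G_\gamma$ is $(\varepsilon n,(2d)^C,\varepsilon)$-decomposable for all $\gamma$ outside a set of logarithmic measure at most $\varepsilon$;*

*(b) $G_\gamma$ is $(\varepsilon n,(2d)^{C\sqrt d},\varepsilon)$-decomposable for every $\gamma>0$.*

**Proof** Let $\eta=\varepsilon^2/100$ and $M=1/\eta$. Theorem 5 with accuracy $\eta/39$ gives $\operatorname{rank}L\le\eta n$, error at most $\eta n$, and $\operatorname{nnz}(Z)\le sn$. Here $s\le(2d)^{C_1(1+\kappa_M(\gamma))}$, with $C_1$ polynomial in $1/\varepsilon$.

At most $\eta n$ columns of $Z$ have more than $s/\eta$ nonzeros. Move their contribution into $L$. At most $\eta n$ rows have more than $s/\eta$ nonzeros. Set these rows to zero.

Comparing diagonals with $G_\gamma$ shows that the deleted rows have total squared norm at most $2\eta n$, and that $\|Z\|_F^2\le2n$. By (2), the error grows by at most $4\sqrt\eta\,n$. For the remaining matrix $Z$, the product $ZZ^T$ has at most $(s/\eta)^2$ nonzeros per row. Hence
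$$G_\gamma\text{ is }\big(\varepsilon n,\ (2d)^{C_2(1+\kappa_M(\gamma))},\ \varepsilon/2\big)\text{-decomposable}, \tag{6}$$
with $C_2$ polynomial in $1/\varepsilon$.

By Theorem 2, $\int\kappa_M(\gamma)\,d\gamma/\gamma\le1+\log M$. So $\kappa_M\le(1+\log M)/\varepsilon$ outside a set of logarithmic measure $\varepsilon$, which proves (a).

For (b), put $u=\varepsilon/(2\sqrt d)$. Some $\gamma'\in[\gamma,e^u\gamma]$ has $\kappa_M(\gamma')\le(1+\log M)/u$. Apply (6) at $\gamma'$ and use (3). ■

### 5.3 Subquadratic Memory

Theorem 6 makes the sparse term very small, but its low-rank term still occupies $\varepsilon n^2$ numbers. We now balance the two terms. The next lemma says that a point with noticeable weight in the low-rank part at one scale lies almost entirely in a low-rank part at a larger scale.

**Lemma 7** *Let $F$ be an $N\times N$ PSD matrix with diagonal at most 1 and rank at most $D$. For positive integers $m,r$ there are PSD matrices $U,W$ with*
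$$F^{\circ m}=U+W,\qquad \|W\|_2\le mN/r,$$
*and the following property. For all positive integers $q,J$, there are PSD matrices $A,B$ with*
$$F^{\circ qm}=A+B,\qquad \operatorname{rank}A\le((m+1)rD)^J,\qquad U_{ii}B_{ii}\le q/J\ \text{ for all }i.$$

**Proof** Let $U_0=F^{\circ0}$ be the all-ones matrix. For $l=1,\dots,m$ write $U_{l-1}\circ F=U_l+W_l$, where $U_l$ is the part on the largest $r$ eigenvalues. Both terms are PSD of rank at most $rD$, and $\|W_l\|_2\le N/r$. For $t\ge1$ and $l=\min(t,m)$, telescoping gives
$$F^{\circ t}=U_l\circ F^{\circ(t-l)}+\sum_{j=1}^lW_j\circ F^{\circ(t-j)}. \tag{7}$$
Take $t=m$ and $U=U_m$. The bound on $\|W\|_2$ follows from (1).

Now expand $F^{\circ qm}$ by applying (7) for $J$ rounds, each time to the remaining power of $F$ in every term. Call a term finished when that power is zero. There are at most $(m+1)^J$ terms, and each finished term has rank at most $(rD)^J$. Let $A$ be the sum of the finished terms and $B$ the sum of the others.

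Fix $i$ and follow one branch of the expansion at random. At each round choose the $W_j$ term with probability $(W_j)_{ii}$, and otherwise choose the $U_l$ term. The latter choice has probability at least $(U_l)_{ii}\ge U_{ii}$. The $(i,i)$ entry of each term is therefore at most the probability of its branch.

A branch finishes after at most $q$ choices of the $U_l$ term. If $U_{ii}>0$, the expected number of rounds needed is at most $q/U_{ii}$. Markov's inequality gives $B_{ii}\le q/(JU_{ii})$. ■

**Theorem 8** *There are $c=\Omega(\varepsilon^4)$ and $n_0=n_0(\varepsilon)$ with the following property. For any $n\ge n_0$ points in dimension $d\le n^c$, the matrix $G_\gamma$ is $(n^{1-c},n^{1-c},\varepsilon)$-decomposable for all $\gamma$ outside a set of logarithmic measure at most $\varepsilon$.*

**Proof** We obtain error $13\varepsilon n$, after which $\varepsilon$ can be rescaled. Set
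$$q=\lceil\varepsilon^{-2}\rceil,\qquad J=\lceil q/\varepsilon^2\rceil,\qquad c=\frac1{21J+7},\qquad b=n^c.$$
Put $\delta=\gamma/(q+1)$ and $H=G_\delta$, so that $G_\gamma=G_{q\delta}\circ H$.

*Step 1: the low-rank term.* Let $\tau(t,M)=\frac1n\operatorname{tr}(G_t-M)_+\in[0,1]$. By (1),
$$G_{t+u}\preceq(G_t-M)_+\circ G_u+MI,$$
so $\tau$ is nonincreasing in $t$. Let $g(\gamma)$ be the average of $\tau(q\delta,M)-\tau(\gamma,M)$ over $M=2^jb$, $0\le j<\lceil1/\varepsilon\rceil$. By monotonicity,
$$\int_0^\infty g(\gamma)\frac{d\gamma}{\gamma}\le\log(1+1/q)\le\varepsilon^2.$$
The exceptional set is $\{g>\varepsilon\}$. Fix $\gamma$ outside it. The differences $\tau(\gamma,M)-\tau(\gamma,2M)$ sum to at most 1, so one of these values of $M$ satisfies
$$\tau(q\delta,M)-\tau(\gamma,2M)\le2\varepsilon. \tag{8}$$
For large $n$ we have $b\le M\le b^2$.

Put $Q=\min(G_{q\delta},M)$ and $Y=(G_{q\delta}-M)_+\circ H$. Then $G_\gamma=Y+Q\circ H\preceq Y+MI$. The matrix $L=(Y-M)_+$ has rank at most $n/b$ and trace at least $n\tau(\gamma,2M)$. Since $\operatorname{tr}Y=n\tau(q\delta,M)$, inequality (8) gives $\|Y-L\|_*\le2\varepsilon n$. It remains to sparsify $Q\circ H$.

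*Step 2: cells.* The matrix $H$ is the Gram matrix in $L^2(\mathbb R^d)$ of the square roots of the densities $N(x_i,I/(8\delta))$. Take a randomly shifted grid of side $d/(\varepsilon^2\sqrt\delta)$. By a union bound over coordinates, each density has expected mass at most $\varepsilon^2$ outside the cell of $x_i$.

Fix a shift for which these masses sum to at most $\varepsilon^2n$, and restrict each function to its cell. By (2), $H$ is within $2\varepsilon n$ of a block-diagonal matrix in trace norm. Taking diagonal blocks contracts this norm, so the block-diagonal part $H_0$ of $H$ satisfies $\|H-H_0\|_*\le4\varepsilon n$.

*Step 3: splitting $H_0$.* We write $H_0=U+W+E$, with all three terms PSD and block-diagonal. On cells with at most $n/b^4$ points, take $U=E=0$.

There are fewer than $b^4$ other cells. In each, put the origin at the center, so that $2\delta\|x_i\|^2\le\Lambda:=d^3/\varepsilon^4$. Let $m=\lceil q\Lambda^2/\varepsilon\rceil$ and
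$$F_{ij}=e^{-\delta(\|x_i\|^2+\|x_j\|^2)/m}\,(1+2\delta x_i^Tx_j/m).$$
The exponential series shows that $0\preceq F\preceq G_{\delta/m}$ on the cell, with $\operatorname{rank}F\le d+1$ and $F_{ii}\ge1-(\Lambda/m)^2$. Hence, for $t\le qm$, the matrix $G_{t\delta/m}-F^{\circ t}$ is PSD on the cell with diagonal at most $\varepsilon$.

Take $E=H-F^{\circ m}$ on the cell, and take $U,W$ from Lemma 7 with $r=\lceil mb^4\rceil$. Over all cells,
$$\|W\|_2\le n/b^4,\qquad \operatorname{tr}E\le\varepsilon n.$$

*Step 4: $Q\circ U$ is negligible.* In one large cell let $\mathcal V=\{i:U_{ii}\ge\varepsilon\}$. For large $n$ we have $m+1\le b^7$, $r\le b^{12}$ and $d+1\le b^2$. By Lemma 7 and Step 3, $(G_{q\delta})_{\mathcal V}$ is a PSD matrix of rank at most $b^{21J}$ plus a PSD matrix of trace at most $2\varepsilon|\mathcal V|$.

Since $Q\preceq G_{q\delta}$ and $\|Q\|_2\le b^2$, it follows that $\operatorname{tr}Q_{\mathcal V}\le b^{21J+2}+2\varepsilon|\mathcal V|$. Points outside these sets have $U_{ii}<\varepsilon$. Therefore
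$$\|Q\circ U\|_*=\sum_iQ_{ii}U_{ii}\le3\varepsilon n+b^{21J+6}\le4\varepsilon n.$$

*Step 5: $Q\circ W$ can be sampled.* The matrix $P=Q\circ W$ is PSD. Both factors have diagonal at most 1, so
$$\sum_j|P_{ij}|\le\sqrt{(Q^2)_{ii}(W^2)_{ii}}\le\sqrt{\|Q\|_2\|W\|_2}\le\beta:=\sqrt n/b.$$
Let $h=9\beta\varepsilon^{-2}\log n$. Independently for $i\le j$, keep $P_{ij}$ and $P_{ji}$ with probability $\min(1,h|P_{ij}|)$, and divide them by that probability. Call the result $\hat P$.

The matrix Bernstein inequality (Tropp, 2012) applies to a sum of independent, centered, symmetric $n\times n$ matrices of norm at most $a$, whose expected squares sum to a matrix of norm at most $v$. It bounds the probability that the sum has norm above $\varepsilon$ by $2n\exp(-\varepsilon^2/(2v+2a\varepsilon/3))$. Here $a=1/h$, $v=\beta/h$ and $\beta\ge1$. Thus $\|\hat P-P\|_2\le\varepsilon$ with probability $1-o(1)$.

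Each row of $\hat P$ has at most $h\beta=o(n/b)$ expected nonzeros. By the Chernoff bound, all rows have at most $n/b-1$ nonzeros with probability $1-o(1)$. Then $S=\hat P+\varepsilon I$ is PSD, has at most $n/b$ nonzeros per row, and satisfies $\|S-P\|_*\le2\varepsilon n$.

Applying (1) to the errors in Steps 2 and 3, the five errors sum to $(2+4+1+4+2)\varepsilon n$. ■

### 5.4 Other Kernels

Call a kernel a *continuous scale mixture* if it has the form $\int_0^\infty e^{-t\gamma\|x-y\|_2^2}w(t)\,dt$ for a probability density $w$. Examples are the rational quadratic kernels, where $w$ is a gamma density, and the Matérn kernels, where it is an inverse gamma density. For these kernels no scale is exceptional.

**Theorem 9** *Fix $w$ and $\varepsilon$. There are $C,c,n_0>0$ such that, for any points and every $\gamma>0$, the kernel matrix of the mixture is*

*(a) $(\varepsilon n,(2d)^C,\varepsilon)$-decomposable, and*

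*(b) $(n^{1-c},n^{1-c},\varepsilon)$-decomposable if $n\ge n_0$ and $d\le n^c$.*

*In addition, Theorem 6(a) holds for the Laplacian kernel $e^{-\gamma\|x-y\|_1}$.*

**Proof** For (a) and (b), rescale the points so that $\gamma=1$. It suffices to obtain error $O(\varepsilon n)$. Changing $w$ by $\varepsilon$ in $L^1$ changes the matrix by at most $\varepsilon n$ in trace norm. We may therefore assume that $w$ is supported on $[1/T,T]$ and bounded by $T$, where $T\ge2$ depends only on $w$ and $\varepsilon$.

(a) Translation is continuous in $L^1$. Choose $0<t_0\le1$ so that $\|w(\cdot-t)-w\|_1\le\varepsilon$ for $0<t\le t_0$. With $d\nu=w(u)\,du$, each such $K_t$ is within $\varepsilon n$ of the kernel matrix.

Take $M$ as in Theorem 6. By Theorem 2, some $t\le t_0$ has $\Phi_M'(t)\le(1+\log M)/t_0$. Theorem 2 and Lemma 3, the latter with $T+1$, now verify the hypotheses of Theorem 4 for $K_t$ at any fixed accuracy. The radius $\rho$ and degree $p$ do not depend on $n$ or $d$. Prune rows and columns as in Theorem 6.

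(b) Apply Theorem 8 with accuracy $\varepsilon/T^2$, and let $c'$ be its exponent. The exceptional set has $w$-mass at most $\varepsilon$. Divide $[1/T,T]$ into $O(\sqrt d\,\varepsilon^{-1}\log T)$ intervals of logarithmic length at most $\varepsilon/\sqrt d$.

Discard the intervals that are entirely exceptional. In each other interval, move the mass of $w$ to a nonexceptional scale. By (3), these changes cost at most $2\varepsilon n$. The weighted sum of the decompositions has rank and row sparsity $O_{w,\varepsilon}(\sqrt d\,n^{1-c'})$, so $c=c'/2$ works.

For the Laplacian kernel, $\ell_1$ distances on a finite set are squared Euclidean distances in some higher dimension. Theorem 2 does not depend on that dimension. It gives hypothesis (i) for $\ell_1$ balls of radius $\rho=\kappa_M(\gamma)/(4\gamma\varepsilon^2)$.

To check (ii), put the origin at the center of a ball and round each coordinate toward zero to a multiple of $\varepsilon^2/(8\gamma d)$. Each feature vector moves by at most $\varepsilon/2$. Unary encoding embeds the rounded points in dimension $d'\le16d^2\gamma\rho/\varepsilon^2$, with squared Euclidean distances equal to their $\ell_1$ distances. Lemma 3 with $p=\lceil30\gamma\rho+2\log(2/\varepsilon)\rceil$ and the triangle inequality give (ii) for $k=\binom{d'+p}{p}$. The proof of Theorem 6(a) now applies. ■

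## 6. Lower Bounds

Both bounds in this section hold on an interval of scales of logarithmic length $\log2$. A small exceptional set cannot avoid them.

### 6.1 Disjoint Clusters Do Not Suffice

**Theorem 10** *There is $\varepsilon_0>0$ such that, for infinitely many $d$, some set of $n=2^{\Theta(d)}$ points in $\{0,1\}^d$ has the following property for all $\gamma\in[5,10]$. If $\operatorname{rank}L\le\varepsilon_0n$ and $S$ is block-diagonal for a partition into clusters of size at most $e^{d/15}$, then $\|G_\gamma-L-S\|_*>\varepsilon_0n$. Neither $L$ nor $S$ is required to be PSD.*

**Proof** For infinitely many $N$ there is a connected 6-regular graph on $N$ vertices with second eigenvalue at most $2\sqrt5$ and girth $g\ge\frac23\log_5N$ (Lubotzky, Phillips, and Sarnak, 1988). Take $N$ large and let $d=3N$ be the number of edges.

Fix a vertex $o$. The points are the edge sets $z\in\mathbb F_2^d$ whose boundary modulo 2 is $e_o+e_v$ for some vertex $v$, called the endpoint of $z$. There are $n=N2^{2N+1}$ of them. Join $z$ to $z+e$ for each of the six edges $e$ at its endpoint. Let $A$ be the adjacency matrix of the resulting 6-regular graph.

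*The kernel matrix is bounded.* For two points $z,z'$, the set $z+z'$ is an edge-disjoint union of cycles and a possibly empty path from the endpoint of $z$. With $t=6e^{-\gamma}<0.041$, every row sum of $G_\gamma$ is therefore at most
$$\frac1{1-t}\exp\Big(N\sum_{l\ge g}t^l\Big).$$
Since $Nt^g\to0$, we have $\|G_\gamma\|_2\le2$.

*Small sets expand.* Give the edges of the base graph independent uniform signs $\sigma$, and let $A_\sigma$ be its signed adjacency matrix. Put $\eta=1/200$, and call $\sigma$ bad if $\lambda_{\max}(A_\sigma)>6-\eta$.

For bad $\sigma$, some $f$ with $\|f\|^2=N$ satisfies $\sum_{uv}(f_u-\sigma_{uv}f_v)^2<\eta N$. The same bound holds for $\sum_{uv}(|f_u|-|f_v|)^2$. The spectral gap exceeds 1, so $|f|$ has variance less than $\eta$. Hence at most $5\eta N$ vertices have $|f_v|<1/2$.

It follows that $\sigma_{uv}=\operatorname{sgn}f_u\operatorname{sgn}f_v$ on all but $31\eta N\le d/10$ edges. Hoeffding's inequality and a union bound over vertex signs give
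$$\Pr(\sigma\text{ is bad})\le2^Ne^{-0.32d}\le e^{-N/4}.$$

For a set $\mathcal V$ of points, let $f_\sigma(v)$ be the sum of $\prod_{e\in z}\sigma_e$ over the $z\in\mathcal V$ with endpoint $v$. Orthogonality gives $\mathbb E\|f_\sigma\|^2=|\mathcal V|$ and $\mathbb E f_\sigma^TA_\sigma f_\sigma=1_{\mathcal V}^TA1_{\mathcal V}$. Also $\|f_\sigma\|^2\le|\mathcal V|^2$ always. For $|\mathcal V|\le e^{d/15}=e^{N/5}$, therefore,
$$1_{\mathcal V}^TA1_{\mathcal V}\le(6-\eta)|\mathcal V|+6|\mathcal V|^2e^{-N/4}\le(6-\eta/2)|\mathcal V|.$$

*The off-diagonal part has high rank.* At least $\eta n/2$ ordered adjacent pairs lie in different clusters. Color the clusters red and blue at random. Some coloring has at least $\eta n/8$ adjacent red–blue pairs.

Let $Y$ be the red–blue submatrix of $G_\gamma$. Then $\|Y\|_F^2\ge e^{-20}\eta n/8$ and $\|Y\|_2\le2$, while $S$ vanishes on this submatrix. The error is at least the sum of the singular values of $Y$ after the first $\operatorname{rank}L$. That sum is at least $(\|Y\|_F^2-4\varepsilon_0n)/2$, which exceeds $\varepsilon_0n$ for small $\varepsilon_0$. ■

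A MEKA approximation with $c$ clusters of rank $k$ has rank at most $ck$. On these data it therefore needs $ck=\Omega(n)$ to reach error $\varepsilon_0n$, even if it is supplemented by exact diagonal blocks of size $e^{d/15}$.

### 6.2 The Exponent Must Depend on the Accuracy

**Theorem 11** *For every integer $\ell\ge4$ there are $\varepsilon_\ell,c_\ell>0$ such that, for infinitely many $d$, some set of $n=(d+1)^\ell$ unit vectors in $\mathbb R^d$ has the following property. For every $\gamma\in[1,2]$, if $G_\gamma$ is $(\varepsilon_\ell n,s,\varepsilon_\ell)$-decomposable, then $s\ge c_\ell d^{\ell/2}$.*

**Proof** Implied constants depend on $\ell$. For large $d=2^m-1$, take the dual of the binary BCH code of length $d$ and designed distance $2\ell+1$. It has $(d+1)^\ell$ words, and any $2\ell$ coordinates of a random word are independent and uniform. By the Carlitz–Uchiyama bound, every nonzero word $y$ has $\sum_a(-1)^{y_a}=O(\sqrt d)$ (MacWilliams and Sloane, 1977, Chapter 9). Use the points $((-1)^{y_a}/\sqrt d)_{a\le d}$.

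Let $\chi_I(y)=\prod_{a\in I}(-1)^{y_a}$. Then $G_\gamma=\mathbb E[\chi_I\chi_I^T]$, where $I$ contains each coordinate independently with probability $(1-e^{-4\gamma/d})/2$. Any two characters are equal or orthogonal, and those with $|I|\le\ell$ are distinct.

Let $\Pi$ project onto the characters with $|I|=\ell$. Its diagonal entries equal $\alpha=\binom d\ell/n\le1/\ell!$. Each off-diagonal entry is $1/n$ times the elementary symmetric polynomial of degree $\ell$ in $d$ signs with sum $O(\sqrt d)$. By Newton's identities, it is $O(d^{-\ell/2})$.

Put $T=\Pi-\alpha I$, so $\|T\|_2\le1$. Uniformly in $\gamma\in[1,2]$,
$$\Pr(|I|=\ell)\to e^{-2\gamma}(2\gamma)^\ell/\ell!\ge2.1/\ell!.$$
Thus $\operatorname{tr}(TG_\gamma)\ge n/\ell!$ for large $d$.

Next we show that $\|\Pi G_\gamma\Pi\|_2=O(1)$. Its nonzero eigenvalues are $n\Pr(\chi_I=\chi_{I_0})$ with $|I_0|=\ell$. This event is impossible if $|I|<\ell$, and $\Pr(|I|>d/2)=o(1/n)$. In the remaining case, reveal all but $\ell$ randomly chosen elements of $I$. At most one of the $\Omega(d^\ell)$ equally likely completions gives $\chi_{I_0}$.

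Now let $G_\gamma=L+S+E$ be an $(\varepsilon n,s,\varepsilon)$-decomposition. The matrix $\Pi L\Pi$ has rank at most $\varepsilon n$ and is dominated by $\Pi(G_\gamma-E)\Pi$. Hence $\operatorname{tr}(TL)\le\operatorname{tr}(\Pi L)=O(\varepsilon n)$.

Since $|S_{ij}|\le(S_{ii}+S_{jj})/2$ and $\operatorname{tr}S\le2n$, we have $\operatorname{tr}(TS)=O(snd^{-\ell/2})$. Finally, $\operatorname{tr}(TE)\le\varepsilon n$. Together,
$$1/\ell!\le O(\varepsilon)+O(sd^{-\ell/2}),$$
which proves the claim for small $\varepsilon$. ■

## 7. Conclusions and Discussions

We have shown that, at fixed trace-norm accuracy, low-rank and local structure together describe the Gaussian kernel matrix of any data set at most scales. For continuous scale mixtures they do so at every scale. With a low-rank term of rank $\varepsilon n$, the local term is polynomial in the dimension. Disjoint clusters cannot achieve this in general.

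### 7.1 The Exceptional Scales

We have not removed the exceptional set from the polynomial bound for the Gaussian kernel. At an arbitrary prescribed scale, our worst-case bound is $(2d)^{O_\varepsilon(\sqrt d)}$. Whether Theorem 6(a) holds for every $\gamma$ remains open.

### 7.2 Accuracy and Running Time

The exponents we obtain are far from practical, and their dependence on $\varepsilon$ does not match Theorem 11. The constructions also read the whole kernel matrix and compute eigendecompositions. They save memory and multiplication time only after that work is done. Finding comparable approximations from few kernel evaluations, as MEKA does for its own format, is a natural next problem.
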